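# Counting Exact and Approximate EFX Allocations with Few Surplus Goods

Claude

*Autonomous unpublished manuscript*

## Abstract

Neoh and Teh showed that, with $n$ agents and $n+2$ goods, the minimum number of allocations that are envy-free up to any good (EFX) lies between $n$ and $n^2$. We determine when their upper bound can be improved, up to lower-order terms. For exact EFX and monotone valuations, $n^2$ is asymptotically tight as long as every agent assigns at most $n-15n^{2/3}$ distinct values to single goods. With $n+2$ distinct values, the count can fall to $n$. For $\alpha$-EFX and additive or subadditive valuations, the minimum is $\max\{n-W,0\}^2+O(n^{5/3})$, where $W=1/\log_2(1/\alpha)$. Thus $n^2$ is asymptotically tight for every fixed $\alpha<1$. Finally, for the same two valuation classes, fixed $k\ge1$ and $\alpha\le\frac12$, the minimum number of $\alpha$-EFX allocations of $n+k$ goods is $\Theta(n^k)$.

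## 1 Introduction

*Envy-freeness up to any good (EFX)* is a central fairness property for indivisible goods (Caragiannis et al. 2019). It requires that no agent prefer another agent's bundle to her own once any one good is removed from that bundle. Its relaxation *$\alpha$-EFX* tolerates envy up to a factor of $1/\alpha$ (Plaut and Roughgarden 2020).

Most work on these properties asks whether one fair allocation exists. Suksompong (2020) asked how many there must be, and answered this for two agents. Neoh and Teh (2025) took up the question for $n$ agents and few goods. They obtained tight bounds for at most $n+1$ goods. For $n+2$ goods, they proved that there are always at least $n$ EFX allocations, and gave an instance with $n^2$.

Their instance is simple. Each agent has a private favorite good, the two remaining goods can go to anyone, and only three different values appear. This leads to our question: *what must an instance look like in order to have substantially fewer than $n^2$ fair allocations?*

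Such instances exist, but we show that they depend on very fine distinctions. Some agent must rank almost all goods without ties. Under subadditive valuations, tolerating any fixed amount of envy also restores almost $n^2$ allocations.

### 1.1 Our Contributions

Table 1 collects our results. A valuation is *$D$-valued* if it takes at most $D$ distinct values on single goods. We write $x_+=\max\{x,0\}$ and $W=1/\log_2(1/\alpha)$, with $W=\infty$ for $\alpha=1$.

| Property | Goods | Valuations | Minimum number |
|---|---|---|---|
| EFX | $n+2$ | Monotone, $D$-valued, $3\le D\le n-15n^{2/3}$ | $n^2-O(n^{5/3})$ |
| EFX | $n+2$ | Additive, $D$-valued, $D\ge n+2$ | $n$ |
| $\alpha$-EFX, $0<\alpha\le1$ | $n+2$ | Additive or subadditive | $(n-W)_+^2+O(n^{5/3})$ |
| $\alpha$-EFX, $0<\alpha\le\frac12$ | $n+k$, fixed $k\ge1$ | Additive or subadditive | $\Theta(n^k)$ |

*Table 1: Summary of results. All upper bounds use additive instances. The lower bound in the second row is due to Neoh and Teh (2025).*

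In Section 2, we prove the tool behind our lower bounds. If fair allocations are few, then some partial EFX allocation has very few envied singleton bundles. The proof gives each good an independent random priority order over the agents.

In Section 3, we study exact EFX with $n+2$ goods. The minimum count jumps from $(1-o(1))n^2$ to $n$ as the number of distinct values passes $(1-o(1))n$.

In Section 4, we study approximate EFX. With $n+2$ goods, we determine the whole transition, which takes place when $1-\alpha$ has order $1/n$. We then treat any fixed number of surplus goods for $\alpha\le\frac12$.

### 1.2 Further Related Work

For monotone valuations, EFX allocations exist with up to $n+2$ goods (Amanatidis, Markakis, and Ntokos 2020), $n+3$ goods (Mahara 2024), and $n+4$ goods (Cui, Wang, and Wei 2026). For any number of goods, $\frac12$-EFX allocations exist under subadditive valuations (Plaut and Roughgarden 2020), and $1/\sqrt2$-EFX allocations exist under additive valuations (Afshinmehr et al. 2026). For $n\ge3$ and at least $n+5$ goods, subadditive instances may have no $\alpha$-EFX allocation when $\alpha>2^{-1/6}$ (Akrami et al. 2026). A lower bound for every surplus must therefore restrict $\alpha$. Lim, Neoh, and Teh (2026) study welfare under EFX with few surplus goods. We know of no earlier superlinear counting bound for $n+2$ goods that covers the classes in Table 1.

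Our proofs use envy cycle elimination (Lipton et al. 2004), minimal envied subsets (Chaudhury et al. 2021), stable improvement cycles (Erdil and Ergin 2008), and a variant of top trading cycles (Shapley and Scarf 1974). We pass from small configurations to counts by supersaturation (Erdős and Simonovits 1983).

## 2 Preliminaries

An instance has a set $N$ of $n\ge2$ agents and a set $G$ of $n+k$ goods, where $k\ge1$ is the *surplus*. Each agent $i$ has a monotone valuation $v_i:2^G\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$. It is *subadditive* if $v_i(S\cup T)\le v_i(S)+v_i(T)$ for all $S,T$. An *allocation* $A=(A_i)_{i\in N}$ distributes all goods.

**Definition 2.1 ($\alpha$-EFX).** For $\alpha\in(0,1]$, an allocation $A$ is *$\alpha$-EFX* if $v_i(A_i)\ge\alpha\, v_i(A_j\setminus\{g\})$ for all $i,j\in N$ and $g\in A_j$. It is *EFX* if this holds with $\alpha=1$.

As in Neoh and Teh (2025), the removed good may have value zero. We write $C_\alpha$ for the number of $\alpha$-EFX allocations of the instance at hand.

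A *partial allocation* $Y$ consists of $n$ disjoint **nonempty** bundles. The remaining goods form the *pool*, which has at most $k$ goods. At most $2k$ goods lie in non-singleton bundles. Agent $i$ *envies* a set $S$ if $v_i(S)>v_i(Y_i)$.

**Definition 2.2.** A set is *exposed* in $Y$ if it is a nonempty proper subset of a bundle, or consists of one good of the pool. We call $Y$ *safe* if nobody envies an exposed set.

**Lemma 2.3.** *Suppose that (i) $k=2$ and $\alpha\in(0,1]$, or (ii) valuations are subadditive and $\alpha=\frac12$. Then some safe partial allocation $Y$ has at most $\log_2(4^kC_\alpha)$ envied singleton bundles.*

*In case (i), we may also require that one agent $y$ holds two goods and that the pool has one good. Moreover, if $L$ denotes these three goods, one of the following holds.*

- *(a) No agent other than $y$ envies a two-element subset of $L$.*
- *(b) There are distinct agents $j_0,\dots,j_r$ other than $y$, with $r\ge0$, such that $j_0$ envies a two-element set $T\subset L$, each $j_l$ with $l\ge1$ envies $Y_{j_{l-1}}$, and nobody envies $Y_{j_r}$.*

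*Proof.* Let $\sigma$ assign to each good a linear order on the agents. Call $Y$ *$\sigma$-stable* if the holder of each singleton bundle $\{g\}$ precedes, in the order of $g$, every agent who envies it. A stable matching (Gale and Shapley 1962), with ties broken arbitrarily, is safe and $\sigma$-stable and has a nonempty pool. Among all partial allocations with these three properties, let $Y^\sigma$ maximize the total value and, subject to this, the number of allocated goods.

If the bundle of agent $j$ in $Y^\sigma$ is envied, let $f(j)$ be an agent who envies it. For a singleton bundle, choose the first such agent in the order of its good. Passing bundles from $j$ to $f(j)$ along a cycle would preserve safety and stability and raise the total value. Hence every path $j,f(j),f(f(j)),\dots$ ends at an agent whose bundle is unenvied.

We claim that $Y^\sigma$ extends to an $\alpha$-EFX allocation by adding the pool to one bundle.

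In case (ii), suppose that the pool is envied, and let $T$ be a minimal envied subset of it. Then $|T|\ge2$ by safety. Give $T$ to an agent who envies it, pass bundles along her $f$-path, and return the last bundle to the pool. This preserves the three properties and raises the total value, a contradiction. So the pool is unenvied. Adding it to an unenvied bundle gives a $\frac12$-EFX allocation by subadditivity.

In case (i), if all bundles were singletons, we could add a pool good to an unenvied one, contrary to the choice of $Y^\sigma$. Thus $y$ and $L$ are as stated. If (a) holds, giving $L$ to $y$ is EFX. Otherwise, some $j_0\ne y$ envies a pair $T\subset L$. Suppose that her $f$-path reaches $y$. Give $T$ to $j_0$, pass the singletons along the path up to $y$, and make $L\setminus T$ the pool. This again contradicts the choice of $Y^\sigma$. So (b) holds, and giving the pool good to $j_r$ is EFX. The claim follows.

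An allocation extends at most $2^{2k}$ partial allocations. Hence $Y^\sigma$ takes at most $4^kC_\alpha$ values as $\sigma$ varies. Now choose the orders independently and uniformly at random. A fixed partial allocation with $e$ envied singletons is $\sigma$-stable with probability at most $2^{-e}$. By the union bound, some $Y^\sigma$ has $e\le\log_2(4^kC_\alpha)$. ∎

## 3 EFX

We begin with two upper bounds, stated for all $\alpha$ so that we can reuse them. The first rescales the instance of Neoh and Teh (2025) and allows any surplus.

**Proposition 3.1.** *For every $k$ and $\alpha$, some instance with $3$-valued additive valuations has $C_\alpha\le n^k$.*

*Proof.* Each agent $i$ values a private good $g_i$ at $(k+1)/\alpha$ and the other private goods at $0$. She values each of the $k$ remaining *common* goods at $1$.

In an $\alpha$-EFX allocation, a private good held by another agent must form a singleton bundle. Its holder then has value $0$, so every common good must also form a singleton bundle. No bundle could then contain two goods, which is impossible. Hence every agent $i$ holds $g_i$, and only the owners of the common goods can vary. ∎

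**Theorem 3.2.** *Let $k=2$ and $\alpha\in(0,1]$. Let $w\in\{0,\dots,n-1\}$ satisfy $w=0$ or $w+2<W$, and put $u=n-1-w$. Some additive instance has $C_\alpha\le n+u(u+1)$.*

*Proof.* The agents are $y,p_1,\dots,p_{n-1}$, and the goods are $h_1,\dots,h_{n-1},a,b,c$. Let $\Lambda=4/\alpha$. Agent $p_j$ values $h_l$ at $\Lambda^l$ if $l\le j$, and at $0$ otherwise. She values each of $a,b,c$ at $1$.

Agent $y$ values $a,b,c$ at $1,\beta,0$, respectively, where $0<\beta<\alpha$. She values $h_l$ at $0$ for $l\le u$, and at $x_l$ for $l>u$. If $w\geq1$, we require
$$1<\alpha x_{u+1},\qquad x_l<\alpha x_{l+1}\quad(u<l<n-1),\qquad x_{n-1}<\alpha(1+\beta).$$
Such values exist for $\beta$ close to $\alpha$, since $\alpha^{-w}<2\alpha^2\le\alpha(1+\alpha)$.

Fix an $\alpha$-EFX allocation. Let $r_j$ be the largest $l\le j$ such that $p_j$ holds $h_l$, or $0$ if there is none. Her value is at most $3\Lambda^{r_j}<\alpha\Lambda^{r_j+1}$. Hence $h_l$ forms a singleton bundle whenever $r_j<l\le j$.

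We show that $r_j=j$ for all $j$. Otherwise, let $d$ be the largest index with $r_d<d$. For each $l\le d$, some $j\in\{l,\dots,d\}$ has $r_j<l$. Indeed, if not, then $r_l,\dots,r_d$ are distinct numbers with $l\le r_j\le j$, which forces $r_d=d$. Thus $h_1,\dots,h_d$ all form singleton bundles, and $r_j=0$ for some $j\le d$. These singletons are held by agents among $y,p_1,\dots,p_d$. There are three cases.

- **Agent $y$ holds none of them.** Then $p_1,\dots,p_d$ hold one each, and one of these agents has value $0$. So $a,b,c$ must all form singletons, but only $y$ is left to hold them.
- **Agent $y$ holds $h_s$, with $s\le d$ and $s\le u$.** Her value is $0$, so $a$ and $b$ form singletons. This gives $d+2$ singletons for $d+1$ agents.
- **Agent $y$ holds $h_s$, with $u<s\le d$.** Since $x_s<\alpha x_l$ for $l>s$, all of $h_1,\dots,h_{n-1}$ form singletons. The remaining agent holds $\{a,b,c\}$. This violates $\alpha$-EFX for $y$, since $x_s<\alpha(1+\beta)$.

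Hence each $p_j$ holds $h_j$. Agent $y$ holds $a$, because $\beta<\alpha$. If she also holds $b$, there are $n$ choices for the owner of $c$. Otherwise her value is $1$, and no $p_l$ with $l>u$ can hold a second good. This leaves $u$ choices for $b$ and $u+1$ choices for $c$. ∎

Taking $\alpha=1$ and $u=0$ gives an instance with $(n+2)$-valued additive valuations and at most $n$ EFX allocations. Neoh and Teh (2025) proved that every instance with $n+2$ goods has at least $n$, so this count is optimal. Our next result shows that almost this many distinct values are needed to improve $n^2$ by even a constant factor.

**Theorem 3.3.** *Let $k=2$. If all valuations are monotone and $D$-valued with $D\le n-15n^{2/3}$, then there are at least $n^2-O(n^{5/3})$ EFX allocations. The implied constant is absolute.*

We prepare the proof with two lemmas that hold for all monotone valuations and all $\alpha$. Assume that $C_\alpha\le n^2$, and take $Y,y,L$ from Lemma 2.3(i). In alternative (b), write $q=j_r$ and $Y_q=\{h_q\}$.

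Let $R$ be the set of agents who hold unenvied singletons, excluding $q$ in alternative (b). Write $Y_p=\{h_p\}$ for $p\in R$. Then
$$|R|\ge n-2-\log_2(16n^2).$$
For every agent $i$, put $\lambda_i=\max_{g\in L}v_i(g)$. For $p\in R$, define $\theta_p$ as follows.

- In alternative (a), $\theta_p$ is her largest value for a pair in $L$.
- In alternative (b), $\theta_p$ is the larger of that number and $v_p(h_q)$.

Form a digraph $\Gamma$ on $R$, with an arc $p\to p'$ if $p\ne p'$ and $v_p(h_{p'})>\theta_p$. We use two operations.

**Rotation.** Extend $Y$ by giving its pool good to $y$ in alternative (a), or to $q$ in alternative (b). Then, along any collection of disjoint cycles of $\Gamma$, let each agent take the good of her successor. The result is EFX, since each such agent $p$ receives more than $\theta_p$ and values every proper subset of a non-singleton bundle at most $\theta_p$.

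**Exit.** Suppose that all of $L$ is available and $p\in R$ has given up $h_p$. She can obtain value $\theta_p$ as follows. If a pair in $L$ attains $\theta_p$, she takes it. Otherwise, $j_0$ takes $T$, each $j_l$ with $l\ge1$ takes $Y_{j_{l-1}}$, and $p$ takes $h_q$. Either way, one good of $L$ remains, and no other agent loses value.

An *entrant* is a pair $(z,S)$ of one of two kinds.

1. We have $z=y$ and $S=R$, and $y$ gives up her bundle.
2. We have $z\in R$ with $v_y(h_z)>\lambda_y$, and $S=\{p\in R\setminus\{z\}:v_y(h_p)\le v_y(h_z)\}$. Here $y$ gives up her bundle and takes $h_z$.

In both cases, $z$ has nothing and all of $L$ is available. No other agent envies a good of $L$ or a good $h_p$ with $p\in S$. Split $S$ into
$$S^-=\{p\in S:v_z(h_p)\le\lambda_z\},\qquad S^+=S\setminus S^-.$$
We say that $p\in S$ *absorbs* a good of $L$ if she adds it to $\{h_p\}$.

Every allocation that we build from an entrant has two bundles of size two. They consist of goods of $L$ and goods of absorbing agents. It therefore suffices to check $\alpha$-EFX for $z$ and for the members of $S$ who give up their goods.

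**Lemma 3.4.** *Each entrant $(z,S)$ yields $|S^-|(|S^-|-1)$ EFX allocations. Different entrants yield different allocations.*

*Proof.* Give $z$ her best good of $L$, and let two distinct members of $S^-$ absorb the other two goods. The result is EFX by the definition of $S^-$. The bundle of $y$ identifies the entrant. ∎

Call $p,p'\in S^+$ *close* if $v_z(h_p)\ge\alpha v_z(h_{p'})$ and $v_z(h_{p'})\ge\alpha v_z(h_p)$. For $\alpha=1$, this means that $z$ values their goods equally.

**Lemma 3.5.** *For each entrant $(z,S)$, some subset of $S^+$ of size at least $|S^+|-12n^{2/3}-4$ contains no two close agents.*

*Proof.* Take a maximal family of disjoint close pairs, and let $\mu$ be its size. It suffices to prove that $\mu\le6n^{2/3}+2$, so assume that $\mu\ge7$. An allocation *touches* a pair if one of its members $p$ has a bundle other than $\{h_p\}$.

We claim that, for any seven of the pairs, some $\alpha$-EFX allocation touches at least three of them and none of the other $\mu-7$.

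Take a maximal family of disjoint cycles of $\Gamma$ on the fourteen agents. If it meets at least three pairs, a rotation proves the claim. Otherwise, at least five pairs remain whose members induce an acyclic subgraph. In each of these pairs, choose a *leader* who cannot reach her partner in this subgraph.

**Case 1: Three leaders form a path $p_1\to p_2\to p_3$.** Let $p'$ be the partner of $p_1$. Give $h_{p_1}$ to $z$, give $h_{p_2}$ to $p_1$, and give $h_{p_3}$ to $p_2$. Let $p_3$ exit, and let $p'$ absorb the remaining good.

No $p_l$ has an arc to $p'$. So $p_l$ values $h_{p'}$ and each good of $L$ at most $\theta_{p_l}$, while she receives at least $\theta_{p_l}$. Agent $z$ receives more than $\lambda_z$ and at least $\alpha v_z(h_{p'})$. The allocation is therefore $\alpha$-EFX.

**Case 2: There is no such path.** The leaders with an incoming arc from a leader span no arc, and neither do the other leaders. Hence some three leaders $p_1,p_2,p_3$ span no arc. Number them so that $z$ values $h_{p_1}$ most and $v_{p_1}(h_{p_2})\ge v_{p_1}(h_{p_3})$. Give $h_{p_1}$ to $z$.

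If $v_{p_1}(h_{p_2})\le\lambda_{p_1}$, then $p_1$ takes her best good of $L$, and $p_2,p_3$ absorb the other two. Otherwise, $p_1$ takes $h_{p_2}$, agent $p_2$ exits, and $p_3$ absorbs the remaining good. Both allocations are EFX; the second uses $v_{p_2}(h_{p_3})\le\theta_{p_2}$.

This proves the claim. A single allocation serves at most $\binom{\mu-3}{4}$ choices of seven pairs, so
$$n^2\ge C_\alpha\ge\binom{\mu}{7}\Big/\binom{\mu-3}{4}=\frac1{35}\binom{\mu}{3}\ge\frac{(\mu-2)^3}{210}.$$
Thus $\mu\le6n^{2/3}+2$. ∎

*Proof of Theorem 3.3.* Let $\alpha=1$. We may assume that $n$ is large and $C_1\le n^2$. Put $\rho=\lceil n^{2/3}\rceil$, and consider the entrant $(y,R)$. If $|R^+|<\rho$, then $|R^-|\ge n-O(n^{2/3})$, and Lemma 3.4 gives the result.

Otherwise, take $\rho$ agents of $R^+$ whose goods $y$ values most. Each such agent $z$ defines an entrant $(z,S_z)$ with $|S_z|\ge|R|-\rho$. By Lemma 3.4,
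$$\sum_z|S_z^-|\,(|S_z^-|-1)\le n^2.$$
Hence one of them has $|S_z^-|\le n^{2/3}+1$. By Lemma 3.5, she assigns pairwise distinct values to at least
$$|R|-\rho-(n^{2/3}+1)-12n^{2/3}-4=n-14n^{2/3}-O(\log n)$$
goods. For large $n$, this exceeds $D$, a contradiction. ∎

In particular, for fixed $\delta>0$, the bound $n^2$ is asymptotically tight when single goods have integer values between $0$ and $(1-\delta)n$.

## 4 Approximate EFX

We now allow arbitrarily many distinct values and relax the fairness property instead. Under subadditivity, the relevant values of agent $y$ lie within a factor of two. At most about $W$ such values can be separated from each other by a factor of $1/\alpha$.

**Theorem 4.1.** *For $k=2$, the minimum of $C_\alpha$ over additive instances, and the minimum over subadditive instances, are both*
$$(n-W)_+^2+O(n^{5/3}),$$
*uniformly in $\alpha\in(0,1]$. If $W>n+1$, some additive instance has at most $n$ allocations that are $\alpha$-EFX.*

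*Proof.* For the upper bound, apply Theorem 3.2 with $w=\min\{n-1,(\lceil W\rceil-3)_+\}$. Then $u\le(n-W+2)_+$, so $C_\alpha\le(n-W)_+^2+O(n)$. If $W>n+1$, then $u=0$.

For the lower bound, we may assume that $\alpha<1$ and $C_\alpha\le n^2$. Consider the entrant $(y,R)$. The goods $h_p$ with $p\in R$ are unenvied in $Y$. So subadditivity gives
$$\lambda_y<v_y(h_p)\le v_y(Y_y)\le2\lambda_y\qquad\text{for all }p\in R^+.$$
If $R^+$ contains $\ell\ge1$ agents of whom no two are close, then $\alpha^{-(\ell-1)}<2$, and thus $\ell<W+1$. Lemma 3.5 now yields $|R^+|\le W+O(n^{2/3})$. Hence $|R^-|\ge n-W-O(n^{2/3})$, and Lemma 3.4 completes the proof. ∎

The minimum is therefore $(1-o(1))n^2$ whenever $1-\alpha=\omega(1/n)$. For $\alpha=1-c/n$ with fixed $c>0$, it is
$$\Big(\big(1-\tfrac{\ln2}{c}\big)_+^2+o(1)\Big)n^2.$$

To end this section, we show that Proposition 3.1 gives the right order of growth for every fixed surplus when $\alpha\le\frac12$.

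**Theorem 4.2.** *For every $k\ge1$, there is $c_k>0$ such that, for all sufficiently large $n$, every subadditive instance with $n+k$ goods has at least $c_kn^k$ allocations that are $\frac12$-EFX. Consequently, for $\alpha\le\frac12$, the minimum of $C_\alpha$ over additive or subadditive instances is $\Theta(n^k)$.*

The proof is in the appendix. Lemma 2.3 again supplies many agents with unenvied singletons. We show that any sufficiently large constant number of them support a fair allocation that identifies $k$ of them, up to bounded ambiguity.

## 5 Conclusion

We determined when the bound $n^2$ for $n+2$ goods can be improved by more than lower-order terms. For exact EFX, this requires an agent with about $n$ distinct values. For $\alpha$-EFX under subadditive valuations, it requires $1-\alpha=O(1/n)$. Both requirements have matching additive examples.

For larger surplus, we determined only the order of growth, and only for $\alpha\le\frac12$. Our constant $c_k$ comes from Ramsey's theorem and is very small. Since exact EFX allocations exist up to surplus four, we propose the following.

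**Conjecture 5.1.** *For $k\in\{3,4\}$ and every fixed $\alpha<1$, every subadditive instance with $n+k$ goods has $\Omega(n^k)$ allocations that are $\alpha$-EFX.*

## References

- Afshinmehr, M.; Amanatidis, G.; Ashuri, A.; Prakash HV, V.; Santorinaios, C.; and Teh, N. 2026. $1/\sqrt2$-EFX allocations exist. arXiv:2611.41829.
- Akrami, H.; Mackenzie, S.; Mayorov, A.; Mehlhorn, K.; Srinivas, S.; Suzuki, M.; and Weidenbach, C. 2026. EFX need not exist. arXiv:2604.18216.
- Amanatidis, G.; Markakis, E.; and Ntokos, A. 2020. Multiple birds with one stone: Beating 1/2 for EFX and GMMS via envy cycle elimination. *Theoretical Computer Science* 841.
- Caragiannis, I.; Kurokawa, D.; Moulin, H.; Procaccia, A. D.; Shah, N.; and Wang, J. 2019. The unreasonable fairness of maximum Nash welfare. *ACM Transactions on Economics and Computation* 7(3).
- Chaudhury, B. R.; Kavitha, T.; Mehlhorn, K.; and Sgouritsa, A. 2021. A little charity guarantees almost envy-freeness. *SIAM Journal on Computing* 50(4).
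- Cui, G.; Wang, Z.; and Wei, Z. 2026. The exact threshold for EFX with monotone valuations. arXiv:2612.20620.
- Erdil, A.; and Ergin, H. 2008. What's the matter with tie-breaking? Improving efficiency in school choice. *American Economic Review* 98(3).
- Erdős, P.; and Simonovits, M. 1983. Supersaturated graphs and hypergraphs. *Combinatorica* 3.
- Gale, D.; and Shapley, L. S. 1962. College admissions and the stability of marriage. *American Mathematical Monthly* 69(1).
- Lim, E.; Neoh, T. Y.; and Teh, N. 2026. The cost of EFX: Generalized-mean welfare and complexity dichotomies with few surplus items. arXiv:2601.12849.
- Lipton, R. J.; Markakis, E.; Mossel, E.; and Saberi, A. 2004. On approximately fair allocations of indivisible goods. In *EC*.
- Mahara, R. 2024. Extension of additive valuations to general valuations on the existence of EFX. *Mathematics of Operations Research* 49(2).
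- Neoh, T. Y.; and Teh, N. 2025. Understanding EFX allocations: Counting and variants. arXiv:2504.03951.
- Plaut, B.; and Roughgarden, T. 2020. Almost envy-freeness with general valuations. *SIAM Journal on Discrete Mathematics* 34(2).
- Ramsey, F. P. 1930. On a problem of formal logic. *Proceedings of the London Mathematical Society* 30.
- Shapley, L.; and Scarf, H. 1974. On cores and indivisibility. *Journal of Mathematical Economics* 1(1).
- Suksompong, W. 2020. On the number of almost envy-free allocations. *Discrete Applied Mathematics* 284.

## Appendix: Omitted Proofs from Section 4

### A.1 Proof of Theorem 4.2

The upper bound is Proposition 3.1. For the lower bound, we may assume that each agent assigns distinct values to single goods. Indeed, adding a sufficiently small generic positive additive valuation preserves subadditivity and every violation of $\frac12$-EFX.

We may also assume that $C_{1/2}\le n^k$. Take a safe partial allocation $Y^0$ from Lemma 2.3(ii), and let $R$ be the set of agents holding unenvied singletons in it. Write $Y^0_p=\{h_p\}$ for $p\in R$. For large $n$, we have $|R|\ge n/2$.

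An allocation $A$ *marks* $p\in R$ if $v_p(A_p)<v_p(h_p)$, or if $h_p$ lies in a non-singleton bundle. In particular, $p$ is marked if her bundle is $\{h_q\}$ for some other $q\in R$.

**Lemma A.1.** *There are constants $\ell$ and $b$, depending only on $k$, with the following property. For every $Q\subseteq R$ of size $\ell$, some $\frac12$-EFX allocation marks at most $b$ agents, at least $k$ of whom lie in $Q$.*

One allocation serves at most $\binom bk\binom{|R|-k}{\ell-k}$ sets $Q$. Hence Lemma A.1 gives
$$C_{1/2}\ge\frac{\binom{|R|}{k}}{\binom bk\binom{\ell}{k}}=\Omega(n^k),$$
as required. It remains to prove the lemma.

### A.2 Shrinking the Bundles

For a partial allocation $Y$, let $\tau_i$ be the largest value of an exposed set to agent $i$, or $0$ if there is none. The *excess* of $Y$ is $\sum_i(|Y_i|-1)$, which is at most $k$. For $Q\subseteq R$, we use three definitions.

- $Y$ is *calm on $Q$* if $Y_p=\{h_p\}$ and $v_i(h_p)\le2v_i(Y_i)$ for all $p\in Q$ and $i\in N$.
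- Agent $y$ is a *leaver* for $(Y,Q)$ if $|Y_y|\ge2$ and $2\tau_y<v_y(h_p)\le4\tau_y$ for all $p\in Q$.
- $(Y,Q)$ is *ready* if $Y$ is safe and calm on $Q$, there is a leaver, and $v_p(h_q)>\tau_p$ for all distinct $p,q\in Q$.

These properties pass to subsets of $Q$. The next lemma also applies when a good has been set aside, so that it belongs neither to a bundle nor to the pool.

**Lemma A.2.** *For every $s\ge1$, there is $F(s)\ge s$, depending only on $s$ and $k$, with the following property. Let $Y$ be safe and calm on $Q$, with $|Q|\ge F(s)$. By changing at most $k(k+1)$ bundles, we can obtain a safe partial allocation $Y'$ of the same goods that is calm on some $Q'\subseteq Q$ of size $s$. Moreover, either $Y'$ has excess zero or $(Y',Q')$ is ready.*

*Proof.* Suppose that the excess is positive and $|Q|\ge2^{k+1}s^2$. We find a subset of $Q$ of size $s$ on which either $Y$ is ready, or a safe partial allocation of smaller excess is calm. The latter changes at most $k+1$ bundles. Iterating at most $k$ times proves the lemma.

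Let $I$ be the set of agents with non-singleton bundles, so $|I|\le k$. For $i\in I$, subadditivity gives $v_i(Y_i)\le2\tau_i$. Hence $v_i(h_p)\le4\tau_i$ for all $p\in Q$. By the pigeonhole principle, there is $Q_1\subseteq Q$ of size at least $2s^2$ such that each $i\in I$ is either a leaver for $(Y,Q_1)$ or satisfies $v_i(h_p)\le2\tau_i$ for all $p\in Q_1$. Call agents of the second kind *stayers*.

Each agent $i$ fixes an exposed set $T_i$ of value $\tau_i$. She *points* to the owner of the bundle containing it, or to the pool. In the moves below, goods that are not reassigned go to the pool. No move creates a new exposed set, and every agent whose bundle changes receives at least $\tau_i$. Thus safety is preserved.

Suppose that a stayer points to the pool, or that some stayers form a cycle of pointers, possibly a loop. Give that stayer, or each stayer $i$ on the cycle, the set $T_i$ in place of her bundle. The excess falls, and calmness on $Q_1$ is preserved. We may therefore assume that the pointers from every member of $I$ lead to a leaver.

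Next, suppose that some $p\in Q_1$ has $v_p(h_q)\le\tau_p$ for $s$ other agents $q\in Q_1$. Let $Q'$ consist of these agents. If $p$ points to the pool, choose any leaver $y$. Otherwise, follow the pointers from $p$ to the first leaver $y$. Give $T_p$ to $p$, give $T_i$ to every stayer $i$ on this path, and give $h_p$ to $y$, in place of their bundles. The excess falls. The result is calm on $Q'$; for $y$, this follows from $v_y(h_q)\le4\tau_y<2v_y(h_p)$.

In the remaining case, draw an arc from $p$ to $q\ne p$ in $Q_1$ if $v_p(h_q)\le\tau_p$. All out-degrees are below $s$. So there is an independent set $Q'$ of size at least $|Q_1|/(2s-1)\ge s$, and $(Y,Q')$ is ready. ∎

### A.3 Proof of Lemma A.1

Put $s=F(2k+1)+1$. We apply Ramsey's theorem (Ramsey 1930) three times, always with parameters that depend only on $k$. We choose $\ell$ large enough for these applications and for Lemma A.2.

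We first record a way to finish.

**Ending A.** Suppose that every agent holds one good, and that this partial allocation is calm on at least $2k$ members of $Q$. While some agent envies an unallocated good, let her exchange her good for it. No value decreases. At the end, at least $k$ of the $2k$ goods $h_p$ are allocated. Give the $k$ unallocated goods to the holders of $k$ of them, one each. This is $\frac12$-EFX and marks $k$ members of $Q$.

Now apply Lemma A.2 to $Y^0$ and $Q$. If the excess becomes zero, use Ending A. Otherwise, we obtain a ready pair $(Y,Q_1)$ with $Q_1$ large. Let $y$ be a leaver.

Order $Q_1$ arbitrarily, and color each triple $p<q<r$ by whether $q$ prefers $h_p$ to $h_r$. Pass to a large monochromatic subset, reversing its order if necessary. Then
$$v_q(h_p)>v_q(h_r)\qquad\text{for all }p<q<r.\tag{1}$$
A second application of Ramsey's theorem gives a large subset $Q_2$ on which one of the following holds for all $p<q<r$:
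$$v_p(h_r)\le2v_p(h_q),\tag{2}$$
$$v_p(h_r)>2v_p(h_q).\tag{3}$$

To *rotate* agents $p_0<\dots<p_k$, give $h_{p_{j-1}}$ to $p_j$ for $1\le j\le k$, and give $h_{p_k}$ to $p_0$. This marks all of them.

Suppose that (2) holds. Take $p_0<\dots<p_{2k}$ in $Q_2$, and rotate $p_0,\dots,p_k$ in $Y$. Give the pool goods to distinct agents among $p_{k+1},\dots,p_{2k}$. Each rotated agent $p$ receives more than $\tau_p$, by readiness. The newly exposed goods $h_r$ satisfy the $\frac12$-EFX condition for $p_0$ by (2), for $p_1,\dots,p_k$ by (1), and for everyone else by calmness. So we are done in this case.

Assume (3) from now on. Call a good $g$ *popular* if there is $Q_g\subseteq Q_2$ of size $s$ such that
$$v_p(g)\ge v_p(h_q)\qquad\text{for all }p<q\text{ in }Q_g.$$
By readiness, every popular good forms a singleton bundle in $Y$. Call the holders of these bundles *anchored*, and all other agents *free*. In particular, $y$ is free.

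Every $r\in Q_2$ is anchored. Indeed, $r$ has $s$ members of $Q_2$ above her or $s$ members below her. These witness that $h_r$ is popular, by (1) or (3), respectively.

**Ending B.** Let $g$ be popular. Let $(Z,Q')$ be ready, with leaver $y'$ and $Q'=\{p_0<\dots<p_{2k}\}\subseteq Q_g$. Suppose that we can take away the bundle of $y'$ and make $g$ available. Suppose also that doing so creates no new exposed set, moves no member of $Q'$, and lowers no other agent's value.

Give $g$ to $p_0$, give $h_{p_{j-1}}$ to $p_j$ for $1\le j\le k$, and give $h_{p_k}$ to $y'$. Give the remaining goods to distinct agents among $p_{k+1},\dots,p_{2k}$. Each of $p_0,\dots,p_k,y'$ receives more than her value for any old exposed set. The newly exposed goods satisfy the $\frac12$-EFX condition for $p_0$ by popularity, for $p_1,\dots,p_k$ by (1), for $y'$ because she is a leaver, and for everyone else by calmness. The allocation marks $p_1,\dots,p_k$.

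Let $\mathcal Y$ be the family of safe partial allocations in which nobody is worse off than in $Y$, and every anchored agent keeps her bundle. All of them are calm on $Q_2$. An *envy path* is a path of agents, each of whom envies the bundle of the next; it may have length zero.

**Step 1: Finding an unenvied free agent.** Let $U$ be the set of agents with an envy path to $y$ in $Y$.

Suppose that $U$ contains an anchored agent, and take a shortest envy path from an anchored agent $i$ to $y$. Let each agent on it other than $y$ take the next bundle. This frees the popular good $g$ of $i$ and moves no other anchored agent. Ending B applies with $Z=Y$ and $Q'\subseteq Q_g\setminus\{i\}$.

Otherwise, all members of $U$ are free, and nobody outside $U$ envies a bundle held in $U$. Eliminating envy cycles within $U$ gives a member of $\mathcal Y$ in which the bundle of some free agent is unenvied. Among all such members of $\mathcal Y$, choose $Z$ of maximum total value.

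**Step 2: Making the pool unenvied.** Suppose that the pool of $Z$ is envied, and let $T$ be a minimal envied subset of it. Now let $U$ be the set of agents with an envy path in $Z$ to an agent who envies $T$.

If $U$ contains an anchored agent, take a shortest such path starting at an anchored agent $i$. Shift the bundles along it, give $T$ to its last agent, and set aside the popular good $g$ of $i$. The result is a safe partial allocation of $G\setminus\{g\}$ that is calm on $Q_g\setminus\{i\}$. Apply Lemma A.2 with target size $2k+1$. If the excess becomes zero, use Ending A, counting $g$ as unallocated. Otherwise, return a leaver's bundle to the pool and use Ending B.

If all members of $U$ are free, consider their bundles together with $T$. Nobody outside $U$ envies any of these $|U|+1$ sets. Assign one set to each member of $U$, maximizing the total value subject to nobody losing value. The total strictly increases, since some member envies $T$.

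By maximality, the unassigned set is unenvied, so we can safely return it to the pool. Also by maximality, there is no envy cycle within $U$, so some bundle held in $U$ is unenvied. This contradicts the choice of $Z$. We may therefore assume that the pool of $Z$ is unenvied.

**Step 3: Completing the allocation.** Add the pool to the unenvied bundle of a free agent. The resulting allocation $A$ is $\frac12$-EFX. Every $p\in Q_2$ still holds $\{h_p\}$. The set $B$ of goods in non-singleton bundles has size at most $2k$ and contains no popular good.

Color each pair $p<q$ of $Q_2$ by a good $g\in B$ with $v_p(g)\ge v_p(h_q)$, or *blank* if there is none. Ramsey's theorem gives a monochromatic set of size $s$. Its color must be blank, since no good of $B$ is popular.

Take $p_0<\dots<p_{2k}$ in this set, and rotate $p_0,\dots,p_k$ in $A$. By (1) and (3), each rotated agent $p_j$ receives value at least
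$$v_{p_j}(h_{p_{j+k}})\ \ge\ 2^{k-1}v_{p_j}(h_{p_{j+1}})\ \ge\ k\max_{g\in B}v_{p_j}(g).$$
Every nonempty proper subset of a bundle consists of at most $k$ goods of $B$. By subadditivity, the allocation remains $\frac12$-EFX. It marks $p_0,\dots,p_k$.

Finally, we bound the number of marked agents. In every branch, values decrease only during at most two applications of Lemma A.2, and for at most $k+2$ agents in the final step. At most $2k$ goods lie in non-singleton bundles. Thus we may take $b=2k(k+1)+3k+2$. This proves Lemma A.1, and with it Theorem 4.2. ∎
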